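# SHARP LOWER BOUNDS FOR ESTIMATING A SMOOTH DENSITY WHERE IT IS SMALL

Claude

*Autonomous unpublished manuscript*

A density $f$ on $R^d$ has a bounded derivative of integer order $k\ge3$ and satisfies $f(0)\le a$. For estimating $f(0)$ under $p$th power loss, $p\ge1$, we find the order of the minimax risk uniformly in $a\le1$, and its exact asymptotics as $a\to0$. The usual white noise lower bound is sharp when $a\gg n^{-2/(2k+d-2)}$. Well below this level, as long as the error remains small compared with $a$, it is too small by an unbounded factor. In that range, for $d=1,2$, a kernel estimator is asymptotically minimax among all estimators.

**1. Introduction.** This paper determines how far a white noise lower bound of Low (1992) remains sharp when the density is small at the point of estimation, and what replaces it afterwards.

Fix integers $d\ge1$, $k\ge3$ and a number $p\ge1$. For a function $h$ on $R^d$ whose $(k-1)$st derivative is Lipschitz, write $[h]=\operatorname{ess\,sup}\|D^kh\|$, using the Euclidean operator norm. Let $\mathbf F$ be the set of probability densities with $[f]\le1$, and let $\mathbf F(a)=\{f\in\mathbf F:f(0)\le a\}$. Any other bound on $[f]$ reduces to this one by rescaling the observations. For estimators based on $n$ independent observations from $f$, put

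$$r_n(a)=\inf_{\delta_n}\sup_{f\in\mathbf F(a)}\|\delta_n-f(0)\|_p,\qquad \|U\|_p=(E|U|^p)^{1/p}.$$

For $d=1$ and a fixed small $a$, inequality (22) of Low (1992) reads

$$r_n(a)\ge(1+o(1))\,w(1)\,(a/n)^{k/(2k+d)},\tag{1}$$

where $w(1)$ is a white noise minimax risk defined in Section 2. The proof perturbs a density which is constant near the origin. The class, however, bounds $f$ by $a$ at one point only. When $a$ is small, a density with a quadratic minimum at that point can be much less favourable.

For smoothness at most two, Patschkowski and Rohde (2016) showed that the rate in (1) persists down to the level at which it equals $a$. Ray and Schmidt-Hieber (2016, Theorem 3), working in a related white noise model, showed that this description cannot extend to ordinary Hölder classes of higher order. They recovered it on subclasses of functions which are flat where they are small; see also Ray and Schmidt-Hieber (2019). Thus the existence of an obstruction is known. To our knowledge the minimax risk without flatness has not been found, even in order. For fixed $a$, optimal kernels were studied by Sacks and Ylvisaker (1981), and Sacks and Strawderman (1982) showed that minimax linear rules in such problems can be improved. Donoho and Liu (1991) related minimax rates over convex classes to a Hellinger modulus of continuity.

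Section 2 introduces white noise with a quadratic variance function. Section 3 gives the order of $r_n(a)$ and an estimator which adapts to $a$ without a logarithmic loss. It then gives exact limits which cover, after passage to a subsequence, every sequence $a_n\to0$. Like $w(1)$, the constants are defined by extremal problems, which we do not evaluate numerically. Proofs are in Section 4.

**2. White noise with a quadratic variance function.** Let $v\ge0$ be a polynomial of degree at most two, and consider

$$dY_t=h(t)\,dt+\sqrt{v(t)}\,dW_t,\qquad t\in R^d.\tag{2}$$

Write $B_c$ for the ball of radius $c$ about the origin, and $\mathbf K(c)$ for the functions supported in $B_c$ with $[h]\le1$. Define

$$w(v)=\sup_c\,\inf_\delta\sup_{h\in\mathbf K(c)}\|\delta(Y)-h(0)\|_p.$$

This is finite, as any bounded, compactly supported kernel of order $k$ shows. Define $w_\omega(v)$ in the same way under the added restriction $0\le h(0)\le\omega$.

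LEMMA 1. (a) *For $\lambda>0$, $w(\lambda^{2k+d}v(\cdot/\lambda))=\lambda^kw(v)$.*

(b) *If $v'\ge s^2v$ and $0<s\le1$, then $w(v')\ge s\,w(v)$ and $w_\omega(v')\ge s\,w_\omega(v)$.*

To see which variance functions arise, put $A_f=\frac12D^2f(0)$ and

$$\mathbf A=\Big\{A_f: f\ge0,\ \int f\le1,\ [f]\le1,\ f(0)=0\Big\},\qquad \kappa=\sup_{A\in\mathbf A}\frac{\operatorname{tr}A}{d}.$$

LEMMA 2. *The set $\mathbf A$ is compact and convex, $\kappa>0$, and $\kappa\,\mathrm{Id}\in\mathbf A$. Uniformly over $f\in\mathbf F$ and $x\in R^d$,*

$$f(x)=f(0)+\nabla f(0)\cdot x+x^TA_fx+O(|x|^3),\tag{3}$$

$$\|A_f\|\le C,\qquad |\nabla f(0)|^2\le Cf(0),\qquad f(x)\le C(f(0)+|x|^2).\tag{4}$$

*If $f_n\in\mathbf F$ and $f_n(0)\to0$, every limit point of $A_{f_n}$ lies in $\mathbf A$.*

REMARK. Set

$$b_n=n^{-1/(2k+d-2)},\qquad \tau=a/b_n^2.$$

By Lemma 1(a), which is Low's renormalization applied to (2),

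$$w\big((a+\kappa|x|^2)/n\big)=b_n^k\,w(\tau+\kappa|t|^2).$$

Thus $\tau$ measures the height of the density against its curvature. We write $\mathbf V(\tau)$ for the compact convex set of nonnegative polynomials $\theta+\beta\cdot t+t^TAt$ with $\theta\le\tau$ and $A\in\mathbf A$.

**3. The minimax risk for small densities.** For $a\ge b_n^2$ let $\psi_n(a)=(a/n)^{k/(2k+d)}$. For $a<b_n^2$ let

$$\psi_n(a)=\begin{cases}a^{1/4}n^{-1/2},&d=1,\\ \{n\log(eb_n^2/a)\}^{-1/2},&d=2,\\ b_n^k,&d\ge3.\end{cases}$$

The function $\psi_n$ is continuous and nondecreasing, and $\psi_n(a)/\sqrt a$ is nonincreasing. The unique solution $a_*$ of $\psi_n(a)=a$ has the same order as

$$\varepsilon_n=\begin{cases}n^{-2/3},&d=1,\\ \kappa^{1/2}\{\pi(\frac12-\frac1k)\,n\log n\}^{-1/2},&d=2,\\ b_n^k,&d\ge3.\end{cases}$$

In particular, $a_n/\psi_n(a_n)$ tends to $0$ or $\infty$ exactly when $a_n/\varepsilon_n$ does.

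THEOREM 1. *There is a constant $C=C(d,k,p)$ such that, for $n\ge2$ and $0<a\le1$,*

$$C^{-1}\min\{a,\psi_n(a)\}\le r_n(a)\le C\min\{a,\psi_n(a)\}.\tag{5}$$

*Moreover, there is an estimator $\hat\delta_n$, not depending on $a$, such that*

$$\|\hat\delta_n-f(0)\|_p\le C\psi_n(\max\{f(0),\varepsilon_n\})\quad\text{for all }f\in\mathbf F.\tag{6}$$

The upper bounds use inverse variance weights. Choose bounded functions $e_\nu$ supported in $B_1$ such that $\int t^{\nu'}e_\nu(t)\,dt=1\{\nu=\nu'\}$ for multi-indices of order less than $k$. Given $a,\lambda>0$, put

$$I_a(\lambda)=\int_{B_\lambda}\frac{dx}{a+\kappa|x|^2},\qquad K_0(x)=\frac{1\{|x|\le\lambda\}}{I_a(\lambda)(a+\kappa|x|^2)},\qquad c_\nu=\int(x/\lambda)^\nu K_0(x)\,dx,$$

and

$$K(x)=K_0(x)-\lambda^{-d}\sum_{2\le|\nu|<k}c_\nu e_\nu(x/\lambda),\qquad T_{a,\lambda}=\frac1n\sum_{i=1}^nK(X_i).\tag{7}$$

Let $z_p$ be the $L_p$ norm of a standard normal variable.

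THEOREM 2. *Suppose that $a_n\to0$, $a_n/\varepsilon_n\to\infty$ and $\tau_n=a_n/b_n^2\to\tau\in[0,\infty]$.*

(i) *If $\tau=\infty$, then $r_n(a_n)\sim w(1)(a_n/n)^{k/(2k+d)}$.*

(ii) *If $0<\tau<\infty$, or if $\tau=0$ and $d\ge3$, then*

$$r_n(a_n)\sim b_n^k\sup_{v\in\mathbf V(\tau)}w(v).$$

(iii) *If $\tau=0$ and $d\le2$, then*

$$r_n(a_n)\sim\begin{cases}z_p\,(\kappa a_n)^{1/4}(\pi n)^{-1/2},&d=1,\\ z_p\,\kappa^{1/2}\{\pi n\log(1/\tau_n)\}^{-1/2},&d=2.\end{cases}$$

*In case* (iii) *the estimator $T_{a_n,\lambda_n}$ with $\lambda_n=\psi_n(a_n)^{1/k}/\log(e/\tau_n)$ is asymptotically minimax.*

REMARK. Part (i) says that (1) cannot be improved when $\tau_n\to\infty$. When $\tau_n\to0$ in Theorem 2, the ratio of the true risk to the right side of (1) tends to infinity. For $d=1$ the optimal kernel in that range is a Cauchy density of scale $(a_n/\kappa)^{1/2}$, truncated and given a small moment correction.

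It remains to treat the case in which the error is comparable with $a$.

THEOREM 3. *Suppose that $a_n/\varepsilon_n\to\omega<\infty$. If $\omega=0$, then $r_n(a_n)\sim a_n/2$. If $\omega>0$, then $r_n(a_n)/\varepsilon_n$ converges to:*

(i) *for $d=1$, the minimax $L_p$ error for estimating $\theta\in[0,\omega]$ from a Poisson process on $R$ with intensity $\theta+\kappa t^2$;*

(ii) *for $d=2$, the minimax $L_p$ error for estimating $\theta\in[0,\omega]$ from one $N(\theta,1)$ observation;*

(iii) *for $d\ge3$, the number $\sup_{v\in\mathbf V(0)}w_\omega(v)$.*

APPLICATIONS. Two special cases show the size of the correction to (1).

EXAMPLE 1. Let $d=1$ and $a_n=n^{-1/2}$. Formula (1) suggests the rate $n^{-3k/(4k+2)}$, whose exponent approaches $3/4$ as $k$ grows. In fact, for every $k\ge3$,

$$r_n(a_n)\sim z_p\,\kappa^{1/4}\pi^{-1/2}n^{-5/8}.$$

Further smoothness affects only the constant $\kappa$.

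EXAMPLE 2. Let $d\ge3$. Throughout $b_n^k\le a\le b_n^2$ the minimax rate is $n^{-k/(2k+d-2)}$, the usual rate in dimension $d-2$. For $d=k=3$, lowering $a$ from $n^{-2/7}$ to $n^{-3/7}$ leaves the rate at $n^{-3/7}$.

**4. Proofs.** We use Rosenthal's inequality in the following form. A sum of independent centered variables, each bounded by $M$ and with total variance $\sigma^2$, has $L_s$ norm at most $C_s(\sigma+M)$.

Fix a smooth function $\phi$ with $0\le\phi\le1$, equal to one on $B_{1/2}$ and supported in $B_1$. We also need the standard logarithmic cutoff. For each $\gamma>0$ there is a smooth, compactly supported $\chi$, with $0\le\chi\le1$ and $\chi=1$ on $B_1$, such that

$$\|D^j\chi(x)\|\le\gamma|x|^{-j},\qquad1\le j\le k.$$

It is obtained by composing a fixed smooth step with $N^{-1}\log|x|$, for large $N$. Its dilates satisfy the same derivative bounds. If $\|D^jg(x)\|\le L|x|^{k-j}$ for $0\le j<k$ on the support of $\nabla\chi$, Leibniz's rule gives

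$$\max\{[\chi g],\,[(1-\chi)g]\}\le[g]+C\gamma L.\tag{8}$$

PROOF OF LEMMA 1. The map $h\mapsto\lambda^kh(\cdot/\lambda)$ takes $\mathbf K(c)$ onto $\mathbf K(\lambda c)$. Applied to the observation, it changes the variance function as in (a). For (b), adding independent noise shows that the risk is monotone in $v$. With variance $s^2v$, restrict the parameter set to $s$ times itself and divide the observation by $s$. □

PROOF OF LEMMA 2. Suppose $f\ge0$, $\int f\le1$ and $[f]\le1$. On any unit ball, $f$ differs by at most one from its Taylor polynomial of degree $k-1$ at the center. That polynomial has bounded $L_1$ norm on the ball, and hence bounded coefficients. All derivatives of $f$ up to order $k$ are therefore uniformly bounded. This gives (3) and

$$0\le f(x)\le f(0)+\nabla f(0)\cdot x+C|x|^2.$$

Minimizing the right side gives the gradient bound in (4), a classical inequality [Glaeser (1963)]. The last bound in (4) follows.

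The Arzelà–Ascoli theorem and Fatou's lemma give compactness of $\mathbf A$ and the assertion about limit points. Convexity is clear, and a small multiple of $|x|^2\phi(x)$ shows that $\kappa>0$. Averaging a matrix of maximal trace over orthogonal conjugations gives $\kappa\,\mathrm{Id}\in\mathbf A$. □

The next lemma supplies the densities used in all the lower bounds.

LEMMA 3. *Let $A\in\mathbf A$, $0<\eta<1$ and $A'=(1-\eta)A+\frac12\eta\kappa\,\mathrm{Id}$. There are $\rho,\gamma_0\in(0,1)$, $C<\infty$ and a smooth density $\phi_0$ vanishing on $B_\rho$ with the following property. Let $0\le\alpha\le\gamma_0$ and suppose*

$$q(x)=\alpha+\beta\cdot x+x^TA'x\ge\tfrac12\eta(\alpha+\kappa|x|^2)\quad\text{for all }x.\tag{9}$$

*Then there is a density $f_q\ge\phi_0/C$ such that $f_q\ge q/2$ and $|f_q-q|\le C|x|^3$ on $B_\rho$. If $u$ is supported in $B_\rho$, $[u]\le1$, $u\ge-q/2$ and $|\int u|\le\gamma_0$, then*

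$$f_q+\bar u\in\mathbf F,\qquad\text{where }\bar u=u-\Big(\int u\Big)\phi_0.$$

PROOF. Combine functions realizing $A$ and $\kappa\,\mathrm{Id}$ with weights $1-\eta$ and $\eta/2$. This gives $f_1\ge0$ with $f_1(0)=0$ and $A_{f_1}=A'$, and with both $[f_1]$ and $\int f_1$ at most $1-\eta/2$.

Write $f_1=P+g$, where $P$ is the Taylor polynomial of degree $k-1$ at zero. Put $f_2=P+(1-\chi)g$, with a logarithmic cutoff dilated to have small support. By (8) we can arrange that $[f_2]<1$. Since $A'$ is positive definite and $|g(x)|\le|x|^k$, we can also arrange that $f_2\ge0$ and $\int f_2<1$. Supply the missing mass by a widely dilated smooth bump vanishing near zero. The result is a density $f_0$ with $[f_0]<1$ which equals $P$ near zero.

Choose $\phi_0$ with compact support in $\{f_0>0\}$. Take $\rho$ so small that, on $B_{2\rho}$, we have $\phi_0=0$, $f_0=P$ and $|f_0-x^TA'x|\le\eta\kappa|x|^2/4$. Put

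$$l(x)=(\alpha+\beta\cdot x)\phi(x/2\rho),\qquad f_q=f_0+l-\Big(\int l\Big)\phi_0.$$

On $B_{2\rho}$, $f_q$ is a pointwise convex combination of $f_0\ge0$ and $q+f_0-x^TA'x\ge q/2$. On $B_\rho$ it equals the latter, a polynomial of degree less than $k$. Hence on $B_\rho$ the function $f_q+\bar u$ is nonnegative and has $k$th derivative $D^ku$.

Nonnegativity of $q$ gives $|\beta|\le C\sqrt\alpha$. Off $B_\rho$, therefore, $f_q+\bar u-f_0$ and its $k$th derivative are $O(\sqrt{\gamma_0})$. Since $[f_0]<1$ and $f_0$ is bounded below on the support of $\phi_0$, a small $\gamma_0$ gives the remaining assertions. □

By the Cauchy–Schwarz inequality,

$$0\le\int\frac{\bar u^2}{f_q}-\int\frac{u^2}{f_q}\le C\Big(\int_{\operatorname{supp}u}f_q\Big)\int\frac{u^2}{f_q}.\tag{10}$$

So the mass correction is negligible when the support of $u$ shrinks to the origin.

LEMMA 4. *Let $I=I_a(\lambda)$ and $\xi=\lambda^d/\{(a+\lambda^2)I\}$. Then $\xi\le C$ and $\sup|K|\le C/(aI)$. For $f\in\mathbf F(4a)$,*

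$$|E_fT_{a,\lambda}-f(0)|\le C\lambda^k,\qquad\int K_0^2f\le\frac CI,\qquad\int(K-K_0)^2f\le\frac{C\xi}I.$$

PROOF. The bound on $\xi$ follows from the definition of $I$. On $B_\lambda$ we have $|x/\lambda|^2/(a+\kappa|x|^2)\le C/(a+\lambda^2)$. Hence $|c_\nu|\le C\xi$ for $|\nu|\ge2$, and $|K-K_0|\le C\xi\lambda^{-d}$. This gives the bound on $\sup|K|$ and, with (4), both integral bounds.

Since $K_0$ is even, (7) shows that $K$ has integral one and vanishing moments of orders $1,\dots,k-1$. Also $\int|K|\le C$. Taylor's theorem now bounds the bias. □

PROOF OF THEOREM 1. If $\lambda^2\le a$, then $I_a(\lambda)\asymp\lambda^d/a$. If $\lambda^2\ge a$, its order is $a^{-1/2}$, $\log(e\lambda^2/a)$ or $\lambda^{d-2}$, according as $d=1$, $d=2$ or $d\ge3$.

Take $\psi=\psi_n(a)$ and $\lambda=\psi^{1/k}$. For $\tau\ge1$ we have $\lambda^2/a=\tau^{2/(2k+d)-1}\le1$. For $\tau<1$, the ratio $\lambda^2/a$ equals

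$$\tau^{1/(2k)-1},\qquad \tau^{-1}\{\log(e/\tau)\}^{-1/k},\qquad\tau^{-1}\tag{11}$$

in the three cases, and is at least one. Substitution gives, for all $a>0$,

$$n\psi^2I_a(\lambda)\asymp1.\tag{12}$$

By Lemma 4, $T_{a,\lambda}$ has bias and standard deviation $O(\psi)$, and its summands are $O(\psi^2/a)$. Thus for every $s\ge1$,

$$\|T_{a,\lambda}-f(0)\|_s\le C_s\psi_n(a),\qquad a\ge a_*,\ f\in\mathbf F(4a).\tag{13}$$

Together with the estimator $0$, this proves the upper bound in (5).

For the lower bound apply Lemma 3 with $A=\kappa\,\mathrm{Id}$, $\eta=1/2$, $\beta=0$, $\alpha=\gamma a$ and

$$u(x)=\gamma\min\{a,\psi\}\,\phi(x/\rho\lambda).$$

Here $\lambda\le1$ and $[u]\le C\gamma$. For a small constant $\gamma$, both $f_q$ and $f_q+\bar u$ belong to $\mathbf F(a)$. By (10) and (12), $n\int\bar u^2/f_q\le C\gamma$, so for small $\gamma$ the two sample distributions are within $1/2$ in total variation. The two values at zero differ by $\gamma\min\{a,\psi\}$, and the two-point testing bound completes the proof of (5).

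For (6), let $a_j=2^ja_*$ and $\psi_j=\psi_n(a_j)$ for $j\ge0$, and let $T_j$ be the estimator in (13) for $a_j$. Let $J$ be the least $j$ such that $|T_i|\le a_i$ for all $i\ge j$. It is finite by the bound on $\sup|K|$. Put $\hat\delta_n=T_J$. Write $y=f(0)$, and let $m$ be the least index with $a_m\ge2y$. There are three cases.

If $J=j>m$, the error is at most $2a_j$, and $|T_{j-1}-y|>a_{j-1}/2$. By (13) with $s=4p$, and since $\psi_n(a)/\sqrt a$ is nonincreasing,

$$P(J=j)\le C(\psi_m/a_m)^{4p}\,2^{-2p(j-m)}.$$

As $\psi_m\le a_m$, these events together contribute at most $C\psi_m^p$ to $E|\hat\delta_n-y|^p$.

If $m-2\le J\le m$, (13) applies directly to each of the at most three estimators concerned.

If $J\le m-3$, both $|T_J|$ and $|T_{m-3}|$ are at most $a_{m-3}<y/2$. Then $|T_J-y|\le3|T_{m-3}-y|$, and (13) applies because $y\le4a_{m-3}$.

Since $a_m\asymp\max\{y,\varepsilon_n\}$, (6) follows. □

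The exact lower bounds follow the scheme of Low (1992) and use two standard facts from Le Cam (1986). First, let $f_n$ and $f_n+u_{n,h}$ be densities such that, for all $h,h'$ and all $\gamma>0$,

$$n\int\frac{u_{n,h}u_{n,h'}}{f_n}\to\langle h,h'\rangle,\qquad n\int_{|u_{n,h}|>\gamma f_n}\frac{u_{n,h}^2}{f_n}\to0.\tag{14}$$

Then the product experiments converge weakly to the Gaussian shift with this inner product. Second, under weak convergence to a dominated experiment, the lower limit of the minimax $L_p$ errors for a bounded functional is at least the minimax error in the limit. This is the Hájek–Le Cam theorem. Only finite sets of parameters are involved, so each perturbation need only be admissible for large $n$.

PROOF OF THEOREM 2. We treat (i) and (ii) together, with the following notation.

In case (i), let $\lambda=(a_n/n)^{1/(2k+d)}$ and $v_*=1$, and let $\mathbf V$ be the set of constants in $[0,1]$. In case (ii), let $\lambda=b_n$, $v_*=\tau+\kappa|t|^2$ and $\mathbf V=\mathbf V(\tau)$. Put $\mu=n\lambda^{2k+d}$, which equals $a_n$ or $b_n^2$, respectively.

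In both cases $v_*\in\mathbf V$, the function $1/v_*$ is locally integrable, and $\lambda^k/\mu$ and $\lambda^k/a_n$ tend to zero. We show that $r_n(a_n)/\lambda^k\to\bar w=\sup_{\mathbf V}w$. This limit is then positive by Theorem 1.

*Lower bound in* (i) *and* (ii). Fix $v=\theta+\beta\cdot t+t^TAt$ in $\mathbf V$ and $0<\eta<1$. Use Lemma 3 with

$$q(x)=(1-\eta/2)a_n+(1-\eta)b_n\beta\cdot x+x^TA'x.$$

Condition (9) is immediate in case (i). In case (ii) it holds for large $n$, because $b_n\beta\cdot x+x^TAx\ge-\tau b_n^2$ and $(1-\eta/2)^2>1-\eta$. The functions $f_q(\lambda t)/\mu$ converge to a polynomial $v'\ge(1-\eta)v$. On each compact set they are eventually bounded below by a positive multiple of $v_*$.

For $h\in\mathbf K(c)$ put $u_h=\lambda^kh(\cdot/\lambda)$. Then $\sup|u_h|/q=O(\lambda^k/a_n)\to0$, and $f_q+\bar u_h\in\mathbf F(a_n)$ for large $n$. Its value at zero is $q(0)+\lambda^kh(0)$. By (10) and dominated convergence, the $\bar u_h$ satisfy (14) with $\langle h,h'\rangle=\int hh'/v'$. The limit experiment is (2) with variance $v'$. Letting $c\to\infty$ and using Lemma 1(b),

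$$\liminf r_n(a_n)/\lambda^k\ge w(v')\ge(1-\eta)^{1/2}w(v).$$

Now let $\eta\to0$ and maximize over $v$.

*Upper bound in* (i) *and* (ii). We localize with a pilot sample, a device of Le Cam used for densities by Nussbaum (1996). A logarithmic cutoff then reduces the problem to compactly supported drifts.

Fix $0<\eta<1/2$ and split the sample into parts of sizes $n_1=\lfloor\eta n\rfloor$ and $n_2=n-n_1$. For bounded, compactly supported $\varphi$, set

$$Y_i(\varphi)=\frac1{n_i\lambda^{k+d}}\sum_{X\text{ in part }i}\varphi(X/\lambda),\qquad h_f(t)=\frac{f(\lambda t)}{\lambda^k},\qquad v_f(t)=\frac{f(\lambda t)}\mu.$$

Then $[h_f]\le1$ and $EY_i(\varphi)=\int\varphi h_f$. The covariances are $(n/n_i)\int\varphi\varphi'v_f+o(1)$, and the summands are $O(\lambda^k/\mu)=o(1)$. By Lemma 2, every sequence $f_n\in\mathbf F(a_n)$ has a subsequence along which $v_{f_n}$ converges locally uniformly to a member of $\mathbf V$. Its Taylor polynomial of degree $k-1$ at zero has the same limit. Along such a subsequence the centered $Y_i(\varphi)$ are jointly asymptotically normal. All their moments are bounded uniformly in $n$ and $f$.

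Let $P_f$ be the Taylor polynomial of $h_f$ of degree $k-1$ at zero. Let $(p_j)$ be a basis of the polynomials of degree less than $k$, orthonormal on $B_1$. Put

$$\hat P=\sum_jY_1(p_j1_{B_1})\,p_j,\qquad Q=\hat P-P_f,$$

and let $|Q|$ be the largest absolute coefficient of $Q$. Since $|h_f-P_f|\le1$ on $B_1$, all moments of $|Q|$ are uniformly bounded. Choose $L$ so that $\||Q|1\{|Q|>L\}\|_p\le\eta$ uniformly.

Let $s=1/(1-\eta)$. By (8) there is a cutoff $\chi$, supported in some $B_c$ and not depending on $n$ or $f$, such that on the event $|Q|\le L$,

$$g=\chi(h_f-\hat P)\in\mathbf G=\{g\in s\mathbf K(c):|g(0)|\le L\}.$$

Consider the statistics

$$Z(\varphi)=Y_2(\chi\varphi)-\int\chi\varphi\hat P.$$

They equal $\int\varphi g$ plus centered noise independent of the pilot sample. If $v_{f_n}\to v$, this noise converges to white noise with variance function $s\chi^2v$.

We claim that for each $v\in\mathbf V$ there is a Lipschitz function $\delta_v$ of finitely many coordinates, bounded by $L$, such that under this limiting noise

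$$\sup_{g\in\mathbf G}\|\delta_v-g(0)\|_p<s\bar w+\eta.\tag{15}$$

Indeed, $v''=(1-\eta)v+\eta v_*$ belongs to $\mathbf V$, and $s\chi^2v\le s^2v''$. With variance $s^2v''$, the minimax error over $s\mathbf K(c)$ is at most $s\bar w$. Take a nearly minimax rule and truncate it to $[-L,L]$. The likelihood ratios with respect to $g=0$ are bounded in $L_2$, because $\int g^2/v''$ is bounded on $\mathbf G$. We may therefore approximate the rule, in $L_{2p}$ under $g=0$, by a Lipschitz function of finitely many coordinates, with a uniformly small change of risk. Finally, average this function over added noise of variance $s^2v''-s\chi^2v$. Jensen's inequality gives (15).

By continuity, the rule $\delta_v$ satisfies (15) for all variance functions in a neighbourhood $U_v$ of $v$ in $\mathbf V$. Take a finite subcover, and $\gamma>0$ such that every ball of radius $\gamma$ in $\mathbf V$ lies in one of its members. Let $\hat v$ be the point of $\mathbf V$ nearest to $(\lambda^k/\mu)\hat P$. Let $\delta$ be the rule attached to the first member containing the $\gamma$-ball about $\hat v$. Estimate $f(0)$ by

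$$\lambda^k\{\hat P(0)+\delta(Z)\}.$$

The error divided by $\lambda^k$ is $\delta(Z)-g(0)$. On $|Q|>L$ it is at most $2|Q|$ in absolute value, and on $|Q|\le L$ it is at most $2L$. Along a subsequence with $v_{f_n}\to v$, we have $\hat v\to v$ in probability, so the selected neighbourhood contains $v$ with probability tending to one.

Now condition on the pilot sample. As functions of the noise, the losses are bounded and Lipschitz, uniformly over $g\in\mathbf G$ and the finitely many rules. Their expectations thus converge uniformly to the Gaussian ones. Hence

$$\limsup r_n(a_n)/\lambda^k\le s\bar w+3\eta.$$

Letting $\eta\to0$ proves (i) and (ii).

*Proof of* (iii). Write $a=a_n$ and $\lambda=\psi_n(a)^{1/k}$. In dimensions one and two, respectively,

$$I_a(\lambda)=\frac2{\sqrt{\kappa a}}\arctan\big(\lambda\sqrt{\kappa/a}\big),\qquad I_a(\lambda)=\frac\pi\kappa\log(1+\kappa\lambda^2/a).$$

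By (11), $\lambda_n^2/a\to\infty$, and $I_a(\lambda_n)\sim I_a(\Gamma\lambda)\sim I_a(\lambda)$ for every fixed $\Gamma>0$. Put $\sigma=\{nI_a(\lambda)\}^{-1/2}$. The assertion is that $r_n(a)\sim z_p\sigma$. Note that $\sigma\asymp\lambda^k=o(a)$.

For the lower bound use Lemma 3 with $A=\kappa\,\mathrm{Id}$, $q=(1-\eta/2)(a+\kappa|x|^2)$ and

$$u_\theta(x)=\theta\sigma\phi(x/\Gamma\lambda),\qquad|\theta|\le S.$$

A large constant $\Gamma=\Gamma(S)$ makes $[u_\theta]\le1$. Also $\sup|u_\theta|/q\to0$, and $f_q/q\to1$ uniformly on the support of $u_\theta$. The densities $f_q+\bar u_\theta$ thus lie in $\mathbf F(a)$ for large $n$, and (14) holds with inner product $\theta\theta'/(1-\eta/2)$. The limit is a normal mean problem with variance $1-\eta/2$ and $|\theta|\le S$. Letting $S\to\infty$ and then $\eta\to0$ gives $\liminf r_n(a)/\sigma\ge z_p$.

For the upper bound apply Lemma 4 with bandwidth $\lambda_n$. The bias is $o(\sigma)$, the summands are $O(\sigma^2/a)=o(\sigma)$, and $\xi\le\lambda_n^{d-2}/I_a(\lambda_n)\to0$. Since $K_0$ is radial, the linear term in (3) integrates to zero against $K_0^2$. Lemma 2 then gives, uniformly over $\mathbf F(a)$,

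$$\int K_0^2f\le\int K_0^2\Big\{a+\Big(\frac{\operatorname{tr}A_f}d+C\lambda_n\Big)|x|^2\Big\}\le\frac{1+o(1)}{I_a(\lambda_n)}.$$

The variance of the estimator is therefore at most $(1+o(1))\sigma^2$. For any sequence $f_n\in\mathbf F(a_n)$, every limit law of the error divided by $\sigma$ is centered normal with variance at most one. Rosenthal's inequality gives convergence of the $p$th moments. □

PROOF OF THEOREM 3. Suppose first that $\omega=0$. In Lemma 3 take $A=\kappa\,\mathrm{Id}$, $\beta=0$, $\alpha=\eta a_n$ and $u=(1-\eta)a_n\phi(\cdot/\lambda)$. Here $\lambda=\Gamma a_n^{1/k}$ with $\Gamma$ a large constant. Eventually $\lambda^k\le\psi_n(a_n)$, so (10) and (12) give

$$n\int\bar u^2/f_q=O\big(a_n^2/\psi_n(a_n)^2\big)\to0.$$

The values $\eta a_n$ and $a_n$ are thus asymptotically indistinguishable, and $\liminf r_n(a_n)/a_n\ge(1-\eta)/2$. The constant estimator $a_n/2$ gives the matching bound.

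Now let $\omega>0$. For the lower bounds in (i) and (ii), keep the same $A,\beta,\alpha$ and put

$$u_\theta=(\theta\varepsilon_n-\alpha)\,\phi\big(\cdot/\Gamma\varepsilon_n^{1/k}\big),\qquad\eta\omega<\theta<\omega.$$

For large $\Gamma$ and $n$, the density $f_q+\bar u_\theta$ lies in $\mathbf F(a_n)$ and equals $\theta\varepsilon_n$ at zero. Write $\theta_0=\eta\omega$ and $\kappa'=(1-\eta/2)\kappa$.

For the upper bounds in (i) and (ii), set aside $\lfloor\sqrt n\rfloor$ observations. Since third derivatives are bounded over $\mathbf F$, they yield a uniformly consistent kernel estimator $\hat A$ of $A_f$.

(i) Rescale the observations by $t=x/\sqrt{\varepsilon_n}$, noting that $n\varepsilon_n^{3/2}=1$. Under $f_q$, the points in $[-c,c]$ converge in total variation to a Poisson process with intensity $\theta_0+\kappa't^2$. Restrict $u_\theta$ to this window, adjusting the mass correction accordingly. The resulting likelihood ratios converge jointly in law to

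$$e^{-2c(\theta-\theta_0)}\prod_{|t_i|\le c}\frac{\theta+\kappa't_i^2}{\theta_0+\kappa't_i^2}.$$

The exponential factor comes from the mass correction, by the law of large numbers. The restriction changes the sample distribution by $O(1/c)$ in squared Hellinger distance, because

$$n\int_{|x|>c\sqrt{\varepsilon_n}}u_\theta^2/f_q\le C/c.$$

The same bound holds for the Poisson experiment. Letting $c\to\infty$, the experiments converge weakly to the Poisson experiment on $R$ with intensity $\theta+\kappa't^2$.

A dilation of $t$ replaces $\kappa'$ by $\kappa$ and multiplies $\theta$ by $(\kappa/\kappa')^{1/3}$. The Poisson laws are continuous in total variation for $\theta\ge0$, since $\int(\sqrt{\theta+\kappa t^2}-\sqrt{\theta'+\kappa t^2})^2dt\to0$ as $\theta'\to\theta$. Letting $\eta\to0$ gives the lower bound.

For the upper bound, take $f_n\in\mathbf F(a_n)$ and a subsequence along which $f_n(0)/\varepsilon_n\to\theta\in[0,\omega]$ and $A_{f_n}\to A\in[0,\kappa]$. By (3), the points $|X_i|/\sqrt{\varepsilon_n}$ in $[0,c]$ converge in total variation to a Poisson process with intensity $2(\theta+At^2)$, since the linear term cancels. Add a Poisson process with intensity $2(\kappa-\hat A)_+t^2$ and give the points independent random signs. The result converges in total variation to the process in (i), restricted to $[-c,c]$. Apply a nearly minimax rule for that experiment, with values in $[0,\omega]$, and let $c\to\infty$ using the Hellinger bound above.

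(ii) The definition of $\varepsilon_n$ and the formula for $I_a$ give

$$n\int u_\theta u_{\theta'}/f_q\to(\theta-\theta_0)(\theta'-\theta_0)\,\kappa/\kappa'.$$

The set $\{|u_\theta|>\gamma f_q\}$ lies in a ball of radius $O(\sqrt{\varepsilon_n})$ and contributes $O(n\varepsilon_n^2)=o(1)$. So (14) holds, and letting $\eta\to0$ gives the lower bound.

For the upper bound, let $T$ be the estimator of Theorem 2(iii) for the larger level $a'=a_n\log n$, for which $\sigma\sim\varepsilon_n$. Its normalizing integral $I$ tends to infinity. Direct integration gives $Ia'\int K_0^2\to0$ and $I\int|x|^2K_0^2\to1/\kappa$. By the proof of Theorem 2(iii), along a subsequence with $A_{f_n}\to A$,

$$(T-f_n(0))/\varepsilon_n\Rightarrow N\big(0,\operatorname{tr}A/2\kappa\big).$$

Add to $T/\varepsilon_n$ normal noise of variance $(1-\operatorname{tr}\hat A/2\kappa)_+$. Then apply a bounded, continuous, nearly minimax rule for the normal mean in $[0,\omega]$.

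(iii) For the lower bound, fix $v=t^TAt\in\mathbf V(0)$. Use Lemma 3 with $q=x^TA'x$ and $u_h=b_n^kh(\cdot/b_n)$, where $h\in\mathbf K(c)$ and $0<h(0)<\omega$. The function $u_h$ is positive on a ball of radius proportional to $b_n$, and is $o(q)$ outside it. Hence $f_q+\bar u_h\in\mathbf F(a_n)$ for large $n$.

The set $\{t:|u_h(b_nt)|>\gamma f_q(b_nt)\}$ shrinks to the origin, and $|t|^{-2}$ is locally integrable. Thus (14) holds with inner product $\int hh'/(t^TA't)$. These functions $h$ are uniformly dense among the members of $\mathbf K(c)$ with $0\le h(0)\le\omega$. The lower limit of $r_n(a_n)/\varepsilon_n$ is therefore at least $w_\omega(t^TA't)\ge(1-\eta)^{1/2}w_\omega(v)$.

For the upper bound, use the estimator constructed for Theorem 2(ii), with $\mathbf V=\mathbf V(0)$ and with $\hat P$ replaced by $\hat P-\hat P(0)$. That construction did not use $\lambda^k/a_n\to0$. The moments of $Q$ remain bounded, because $P_f(0)=f(0)/b_n^k$ is bounded. Now $g(0)=h_f(0)\in[0,s\omega]$ for large $n$, so this restriction may be added to the definition of $\mathbf G$. Inequality (15) then holds with $\sup_{\mathbf V(0)}w_\omega$ in place of $\bar w$, and the rest of the argument is unchanged. □
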